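# Robust Gaussian Likelihood Is a Game of Standard Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilyas et al. (2019) support their account of adversarial examples with a theorem describing what a Gaussian maximum likelihood learner learns against an $\ell_2$ adversary. We give a half-page proof of this theorem, using only the Cauchy–Schwarz inequality and $\log u\le u-1$. The proof covers every perturbation budget, where the original covers small ones. It also shows that the optimum is unique and finds the exact order of the parameter that mixes the true covariance with the identity.

## 1 Introduction

Adversarial training changes which features of the data a model relies on. Ilyas et al. [IST+19] study this effect in experiments and then analyze it in a Gaussian model. Their main theoretical result (Theorem 2 there) says that the robust learner recovers the true mean and inflates the true covariance by an explicit formula, making it closer to isotropic.

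We know of two earlier routes to this result, and both begin by solving the adversary's problem against an arbitrary learner. Ilyas et al. use Lagrange multipliers, convexity in natural parameters, Danskin's theorem and a matrix quadratic equation. They then need a small budget to locate the multiplier. Nguyen, Kuhn and Mohajerin Esfahani [NKM22] had already obtained the same estimator for a Wasserstein adversary, through strong duality and a semidefinite reformulation (see Section 4).

Our proof avoids that first step. It rests on one observation:

> *The adversary's move is to add a vector of fixed length to the standard deviations, and one choice of this vector is good enough against every learner.*

This gives:

1. **A direct proof of the main theorem.** One scalar inequality bounds the loss of every learner from below. A second shows that the claimed parameters attain the bound. Nothing is differentiated, and no minimax or duality theorem is used.
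2. **A stronger conclusion.** The restriction to small budgets disappears, and the upper and lower bounds on the mixing parameter now have the same order.

For completeness, we also prove the two companion theorems of [IST+19], keeping their numbering.

## 2 The Robust Likelihood Model

**Setup.** A uniform label $y\in\{\pm1\}$ comes with an input drawn from $\mathcal N(y\mu_*,\Sigma_*)$ on $\mathbb R^d$. The learner fits $(\mu,\Sigma)$ and predicts with the sign of $x^\top\Sigma^{-1}\mu$. Multiplying each input by its label preserves likelihoods and perturbation norms. We may therefore fit a single Gaussian $x\sim\mathcal N(\mu_*,\Sigma_*)$ under the loss

$$\ell(x;\mu,\Sigma)=\log\det\Sigma+(x-\mu)^\top\Sigma^{-1}(x-\mu),$$

which is twice the negative log-likelihood, up to an additive constant. As in [IST+19, Appendix E.1], we use coordinates in which

$$\Sigma_*=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad 0<\sigma_1\le\dots\le\sigma_d,$$

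and the learner chooses $\mu\in\mathbb R^d$ and $\Sigma=\operatorname{diag}(S_1,\dots,S_d)\succ0$.

**Robust training.** The robust parameters $(\mu_r,\Sigma_r)$ minimize

$$R(\mu,\Sigma)=\max\Big\{\mathbb E\,\ell\big(x+M(x-\mu);\mu,\Sigma\big)\ :\ M\text{ diagonal},\ \ \mathbb E\|M(x-\mu)\|_2^2=\varepsilon\Big\}.\tag{1}$$

This is the problem for which Ilyas et al. assert and prove their theorem; see the footnote preceding it and their Appendix E.3.3. They introduce it as a relaxation of a norm constraint on each sample. Appendix B.5 shows that the diagonal restrictions can be dropped, and that the formula is false in general without the relaxation.

**Remark.** In [IST+19] the budget in (1) is first written $\epsilon^2$, but it is written $\varepsilon$ when the rates in the theorem are derived (their Appendix E.3.6). We use the second convention, which is the one under which those rates hold. Thus $\varepsilon$ is a *squared* radius.

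## 3 Finding the Robust Parameters

We state the three results here and prove them in Appendix B.

**(1) The cost of standard training.** The first result measures the damage that a penalized adversary does to the true parameters.

**Theorem 1** (Vulnerability). *Let $C>1/\sigma_1^2$, and let $\delta(x)$ maximize $\ell(x+\delta;\mu_*,\Sigma_*)-C\|\delta\|_2^2$. Then*

$$\mathbb E\,\ell(x+\delta(x);\mu_*,\Sigma_*)-\mathbb E\,\ell(x;\mu_*,\Sigma_*)=\operatorname{tr}\Big[\big(I+(C\Sigma_*-I)^{-1}\big)^2\Big]-d.$$

*Among matrices $\Sigma_*\succ I/C$ of trace $k$, this is smallest at $\frac kdI$.*

This is the version computed in the proof in [IST+19]. The statement printed there leaves the penalty unsquared and allows $C=1/\sigma_1^2$; either makes the maximum infinite.

**(2) The outcome of robust training.** We now come to the main theorem.

**Theorem 2** (Robust parameters). *For every $\varepsilon>0$, the function $R$ has a unique minimizer. It is given by*

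$$\mu_r=\mu_*,\qquad \Sigma_r=\frac12\Sigma_*+\frac1\lambda I+\sqrt{\frac1\lambda\Sigma_*+\frac14\Sigma_*^2},\tag{2}$$

*where $\lambda$ depends only on $\Sigma_*$ and $\varepsilon$, and*

$$\frac{d}{\varepsilon+\sqrt{\varepsilon\operatorname{tr}\Sigma_*}}\ \le\ \lambda\ \le\ \frac{d}{\varepsilon+\sigma_1\sqrt{\varepsilon d}}.\tag{3}$$

*In particular, with constants depending only on $\Sigma_*$,*

$$\Omega\left(\frac{1+\varepsilon^{1/2}}{\varepsilon^{1/2}+\varepsilon^{3/2}}\right)\le\lambda\le O\left(\frac{1+\varepsilon^{1/2}}{\varepsilon^{1/2}}\right).\tag{4}$$

The original theorem asserts (2) and (4) for $\varepsilon$ below some threshold $\varepsilon_0$. At $\varepsilon=0$ the problem is ordinary maximum likelihood, and (2) holds with $1/\lambda=0$. The two bounds in (3) coincide when $\Sigma_*$ is isotropic.

**(3) The direction of the gradient.** Consider a score $h(x^\top\Sigma^{-1}\mu_*)$ with $h'>0$. Its input gradient points along $\Sigma^{-1}\mu_*$. The worst-case cosine between this gradient and the direction joining the class means is therefore

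$$c(\Sigma)=\min_{u\ne0}\frac{u^\top\Sigma^{-1}u}{\|u\|_2\,\|\Sigma^{-1}u\|_2}.$$

**Theorem 3** (Alignment). *If $\varepsilon>0$ and $\Sigma_*$ is not a multiple of $I$, then $c(\Sigma_r)>c(\Sigma_*)$.*

Both hypotheses are implicit in [IST+19], since the two sides are equal if either fails.

**Discussion.** The following picture motivates the proof but is not used in it. Suppose the adversary moves first and raises each $\sigma_i$ to $\sigma_i+a_i$, with $\sum_i a_i^2=\varepsilon$. The learner fits the new variances and pays $d+2\sum_i\log(\sigma_i+a_i)$. This is largest when $a_i(\sigma_i+a_i)$ is the same in every coordinate. Calling the common value $1/\lambda$ gives (2).

## 4 Related Work

The closest earlier work is [NKM22], first posted in 2018. Its Wasserstein shrinkage estimator is the inverse of the matrix in (2). That paper obtains the estimator for every radius and shows that it improves the condition number. The same matrix arises as a Wasserstein proximal step for the entropy ([Wib18, Example 7]; see [DBCS23, Lemma 3.2]).

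The idea of solving a log-loss game by letting the adversary maximize entropy is classical [Top79, GD04]. We claim neither this idea nor the formula. Our contribution is the elementary verification, which treats the mean, the covariance and uniqueness together and yields (3) at once. Appendix A gives a closer comparison.

## 5 Conclusion

In terms of standard deviations, the robustly learned Gaussian is described by the single equation $a_i(\sigma_i+a_i)=1/\lambda$. This equation certifies optimality, produces the closed form, and controls the size of $\lambda$ at every budget.

## A Connections to Other Formulations

**Wasserstein shrinkage.** The derivation in [NKM22] starts from the formula for the Wasserstein distance between Gaussians. It dualizes the constraint, solves an inner matrix maximization, and then solves the resulting convex program. It also covers singular nominal covariances, which are outside the present model. The problem differs from (1), where the adversary's feasible set depends on the learner's mean.

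Two of our steps have counterparts there. Standard deviations are Euclidean coordinates for the Wasserstein distance between commuting covariances [NKM22, Corollary 2.4]. Our inequality (7) below can be read as an explicit weak duality certificate at a single point.

**Equilibria in covariance estimation.** Yue et al. [YRKN24] reduce robust covariance estimation to a problem about the adversary's eigenvalues. They work with the Frobenius loss and rely on a minimax theorem.

**Per-sample perturbations.** Xie [Xie26] studies a norm constraint on each sample, and obtains a small-radius expansion like the one in our Proposition 5. Theorem 2.3 there states that the per-sample $\ell_2$ problem is equivalent to the Wasserstein problem. We do not use this statement, and it does not appear to hold as written. For $d=1$, mean zero and radius $\rho$, the two optimal variances are $\mathbb E(|x|+\rho)^2$ and $(\sqrt{\mathbb Ex^2}+\rho)^2$, which differ unless $|x|$ is constant.

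## B Proofs for the Gaussian Model

### B.1 Outline

Section B.3 contains the entire proof of the main theorem and depends on no other section. Sections B.2 and B.4 prove the companion theorems. Section B.5 concerns variants of (1).

### B.2 The penalized adversary (Theorem 1)

Put $v=x-\mu_*$. In coordinate $i$ the adversary maximizes the strictly concave quadratic $(v_i+\delta_i)^2/\sigma_i^2-C\delta_i^2$, so $\delta_i=v_i/(C\sigma_i^2-1)$. The expected loss therefore rises by $\sum_i g(\sigma_i^2)-d$, where

$$g(u)=\Big(1+\frac1{Cu-1}\Big)^2=1+\frac2{Cu-1}+\frac1{(Cu-1)^2}.$$

This is the stated trace. Since $g$ is convex on $(1/C,\infty)$, Jensen's inequality gives $\sum_i g(\sigma_i^2)\ge d\,g(k/d)$. ∎

### B.3 The main theorem (Theorem 2)

**Passing to standard deviations.** Given $\mu$ and a diagonal $M$, put

$$s_i=\sqrt{\mathbb E(x_i-\mu_i)^2}=\sqrt{\sigma_i^2+(\mu_i-\mu_{*,i})^2},\qquad b_i=M_{ii}s_i.$$

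The constraint in (1) reads $\sum_i b_i^2=\varepsilon$, and coordinate $i$ of $(I+M)(x-\mu)$ has second moment $(s_i+b_i)^2$. As $s_i>0$, every vector $b$ arises from some $M$. Hence

$$R(\mu,\Sigma)=\max_{\|b\|_2^2=\varepsilon}\ \sum_i\Big[\log S_i+\frac{(s_i+b_i)^2}{S_i}\Big].\tag{5}$$

**The candidate.** For $\lambda>0$ let $a_i=\sqrt{\sigma_i^2/4+1/\lambda}-\sigma_i/2$ and $\tau_i=\sigma_i+a_i$. As $\lambda$ grows, each $a_i$ decreases continuously from $\infty$ to $0$. Fix the $\lambda$ at which $\sum_i a_i^2=\varepsilon$. Multiplying out gives

$$a_i\tau_i=\frac1\lambda,\qquad \tau_i^2=\frac{\sigma_i^2}2+\frac1\lambda+\sqrt{\frac{\sigma_i^2}\lambda+\frac{\sigma_i^4}4}.\tag{6}$$

So the matrix in (2) is $\Sigma_r=\operatorname{diag}(\tau_i^2)$. Let $V=\sum_i(\log\tau_i^2+1)$.

**Every other learner pays more than $V$.** Take $b=a$ in (5). Using $s_i\ge\sigma_i$, and then $\log u\le u-1$ at $u=\tau_i^2/S_i$, we get

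$$R(\mu,\Sigma)\ \ge\ \sum_i\Big[\log S_i+\frac{\tau_i^2}{S_i}\Big]\ \ge\ V.$$

The first inequality is strict unless $\mu=\mu_*$. The second is strict unless $\Sigma=\Sigma_r$.

**The candidate pays at most $V$.** For any real $b_i$, Cauchy–Schwarz gives $(\sigma_i+b_i)^2\le(\sigma_i+a_i)(\sigma_i+b_i^2/a_i)$. Divide by $\tau_i^2$ and use $1/\tau_i=\lambda a_i$:

$$\frac{(\sigma_i+b_i)^2}{\tau_i^2}\ \le\ \frac{\tau_i-a_i+b_i^2/a_i}{\tau_i}\ =\ 1+\lambda(b_i^2-a_i^2).\tag{7}$$

When $\|b\|_2^2=\varepsilon$, the right-hand sides sum to $d$. By (5), $R(\mu_*,\Sigma_r)\le V$. Thus $(\mu_*,\Sigma_r)$ is the unique minimizer.

**The size of $\lambda$.** Summing $a_i\tau_i=1/\lambda$ over $i$ and applying Cauchy–Schwarz gives

$$\frac d\lambda=\varepsilon+\sum_i a_i\sigma_i\le\varepsilon+\sqrt{\varepsilon\operatorname{tr}\Sigma_*}.$$

Some index $j$ has $a_j\ge\sqrt{\varepsilon/d}$, so

$$\frac d\lambda=d\,a_j(a_j+\sigma_j)\ge\varepsilon+\sigma_1\sqrt{\varepsilon d}.$$

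This proves (3), and hence $\lambda=\Theta\big(1/(\sqrt\varepsilon\,(1+\sqrt\varepsilon))\big)$. Finally, (4) follows because $1\le(1+\sqrt\varepsilon)^2\le2(1+\varepsilon)$. ∎

### B.4 Gradient directions (Theorem 3)

We first recall the standard proof of Kantorovich's inequality. Let $m\le L$ be the extreme eigenvalues of $A=\Sigma^{-1}$. Since $(A-mI)(LI-A)\succeq0$,

$$(m+L)\,u^\top Au\ \ge\ \|Au\|_2^2+mL\|u\|_2^2\ \ge\ 2\sqrt{mL}\,\|Au\|_2\|u\|_2.$$

If $m=L$, equality always holds. Otherwise it holds at $u=\sqrt L\,e+\sqrt m\,e'$, where $e$ and $e'$ are unit eigenvectors for $m$ and $L$. Hence $c(\Sigma)=2\sqrt\kappa/(1+\kappa)$, where $\kappa=L/m$ is the condition number of $\Sigma$. This function is strictly decreasing on $\kappa\ge1$.

Now $\tau_i=\sigma_i/2+\sqrt{\sigma_i^2/4+1/\lambda}$ increases with $\sigma_i$, while $\tau_i/\sigma_i=\frac12+\sqrt{\frac14+1/(\lambda\sigma_i^2)}$ strictly decreases. Since $\sigma_1<\sigma_d$,

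$$\kappa(\Sigma_r)=(\tau_d/\tau_1)^2<(\sigma_d/\sigma_1)^2=\kappa(\Sigma_*).\qquad∎$$

### B.5 Other adversaries

The argument of Section B.3 also handles the unrestricted game.

**Proposition 4.** *Let the learner choose any $\mu$ and any $\Sigma\succ0$. Let the adversary choose any random vector $\delta$, jointly distributed with $x$, with $\mathbb E\|\delta\|_2^2\le\varepsilon$. Then (2) is the unique minimizer of $\sup_\delta\mathbb E\,\ell(x+\delta;\mu,\Sigma)$.*

*Proof.* Put $b_i=\sqrt{\mathbb E\delta_i^2}$. The triangle inequality in $L^2$ gives $\mathbb E(x_i-\mu_{*,i}+\delta_i)^2\le(\sigma_i+b_i)^2$. By (7), the pair $(\mu_*,\Sigma_r)$ pays at most $V$.

Conversely, the perturbation $\delta_i=a_i(x_i-\mu_{*,i})/\sigma_i$ is feasible and makes $x+\delta\sim\mathcal N(\mu_*,\Sigma_r)$. Against it, $(\mu,\Sigma)$ pays

$$V+\sum_j(u_j-1-\log u_j)+(\mu-\mu_*)^\top\Sigma^{-1}(\mu-\mu_*),$$

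where the $u_j$ are the eigenvalues of $\Sigma^{-1/2}\Sigma_r\Sigma^{-1/2}$. This exceeds $V$ unless $(\mu,\Sigma)=(\mu_*,\Sigma_r)$. ∎

Because this attack produces a Gaussian, the proof also recovers the estimator of [NKM22] for nonsingular nominal covariances.

The last result shows that Theorem 2 cannot be extended to a per-sample constraint.

**Proposition 5.** *Let $d=2$ and $\sigma_1<\sigma_2$. For all sufficiently small $\rho>0$, no matrix of the form (2) minimizes $\mathbb E\max_{\|\delta\|_2\le\rho}\ell(x+\delta;\mu_*,\Sigma)$ over diagonal $\Sigma\succ0$.*

*Proof.* Suppose that such minimizers $\Sigma=\operatorname{diag}(S_1,S_2)$ exist along a sequence $\rho\to0$. Put $v=x-\mu_*$, so that $v_1v_2\ne0$ almost surely. The maximizing $\delta$ then has norm $\rho$ and satisfies $\delta_iv_i\ge0$. It is unique, because $\sum_i(|v_i|+\sqrt{w_i})^2/S_i$ is strictly concave in the variables $w_i=\delta_i^2$.

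A maximum of a compact family of linear functions is differentiable wherever the maximizer is unique. Here the maximum of the quadratic term is also Lipschitz in $(1/S_1,1/S_2)$, with integrable constant $(\|v\|_2+\rho)^2$. We may thus differentiate under the expectation, and optimality gives

$$S_i=\mathbb E(v_i+\delta_i)^2.$$

In particular, $\Sigma\to\Sigma_*$. The maximizer $\delta$ is a positive multiple of $\Sigma^{-1}(v+\delta)$, so $\delta/\rho\to\Sigma_*^{-1}v/\|\Sigma_*^{-1}v\|_2$. With $z_i=v_i/\sigma_i$, dominated convergence gives

$$\frac{S_i-\sigma_i^2}{2\rho}\ \to\ \beta_i:=\mathbb E\frac{z_i^2}{N(z_1,z_2)}>0,\qquad N(p,q)=\sqrt{\frac{p^2}{\sigma_1^2}+\frac{q^2}{\sigma_2^2}}.$$

Exchanging $z_1$ and $z_2$ shows that

$$\beta_1-\beta_2=\tfrac12\,\mathbb E\Big[(z_1^2-z_2^2)\Big(\frac1{N(z_1,z_2)}-\frac1{N(z_2,z_1)}\Big)\Big]<0,$$

since $N(z_1,z_2)-N(z_2,z_1)$ has the sign of $z_1^2-z_2^2$. So $(S_1-\sigma_1^2)/(S_2-\sigma_2^2)\to\beta_1/\beta_2<1$.

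For a matrix of the form (2), however, (6) gives $S_i-\sigma_i^2=(1+\sigma_i/\sqrt{S_i})/\lambda$. The same ratio then tends to $1$, a contradiction. ∎
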